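# A Short Proof of the Effective-Resistance Bound for the Bradley–Terry–Luce MLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits a theorem of Chen (2023) on maximum likelihood estimation (MLE) in the Bradley–Terry–Luce model. The theorem bounds the error of every estimated score difference on a general comparison graph in terms of effective resistances. Its original proof follows an infinite trajectory of preconditioned gradient descent, and then shows that the MLE exists and is the limit of that trajectory. We prove the full theorem with no iteration and no fixed-point theorem. We minimize the loss over a polytope around the true scores and check that one preconditioned gradient step from the minimizer stays in the polytope. This forces the gradient to vanish, which gives existence, uniqueness and all the error bounds together.

## 1 Introduction

In the Bradley–Terry–Luce (BTL) model, $n\ge2$ items have unknown scores $\theta^\star\in\mathbb R^n$, normalized by $\sum_i\theta^\star_i=0$. The items are compared along the edges of a fixed connected graph $G=(\{1,\dots,n\},E)$. We list each edge once, as $(i,j)$ with $i<j$. On that edge we observe $L_{ij}\ge1$ outcomes $y_{ij}^{(s)}\in\{0,1\}$, where

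$$
\mathbb P\big(y_{ij}^{(s)}=1\big)=\sigma(\theta_i^\star-\theta_j^\star),\qquad 1\le s\le L_{ij},\qquad \sigma(t)=\frac1{1+e^{-t}}.
$$

All outcomes are independent, and $y_{ij}$ denotes their average on edge $(i,j)$. Let $\kappa_E\ge1$ satisfy

$$
|\theta_i^\star-\theta_j^\star|\le\log\kappa_E\quad\text{for all }(i,j)\in E. \tag{1}
$$

No further bound is imposed on the gaps between non-adjacent items.

The main theorem of Chen [Che23, Theorem 1] says that, with enough samples, the MLE estimates each gap $\theta_k^\star-\theta_\ell^\star$ with an error governed by the square root of the effective resistance between $k$ and $\ell$. Our aim is a simpler proof of this result.

### 1.1 Main contributions

1. We prove Chen's theorem with the same hypotheses and conclusions, and with the explicit value $C_0=4$ for its universal constant (Theorem 1). Beyond calculus and linear algebra, the only tool is Hoeffding's inequality.

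2. We replace the whole optimization analysis of [Che23] by the sign of one directional derivative, inequality (10) below. This removes:
   - the two inductions over the iterates, one for edges and one for non-edges;
   - the existence proof by contradiction, which uses Ford's criterion [For57] and the descent lemma;
   - the proof of linear convergence, together with its step size and its strong convexity and smoothness constants.

### 1.2 Related works

Effective resistances were identified as the relevant parameters for BTL estimation in [HOS19, HOS20]. Chen [Che23] proved the theorem considered here, building on the idea of analyzing an estimator through an algorithm that converges to it [CFMW19]. The version for weighted likelihoods in [YCOM24] also relies on preconditioned gradient descent. We keep two calculations from [Che23, Section 3.3]: the concentration of the linearized error, and the bound on the Taylor remainder of a preconditioned step. Both are proved in full below. What differs is how we pass from them to the MLE.

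The closest alternative for that passage is a fixed-point theorem. Ravikumar, Wainwright, Raskutti and Yu [RWRY11] obtained entrywise bounds in covariance estimation by applying Brouwer's theorem to an inverse-Hessian map. Li and Xu [LX26] use Brouwer's theorem for BTL models with parametric utilities, and Kuchibhotla [Kuc18] treats smooth M-estimators by Banach's theorem. Remark 2 compares these routes with ours.

Two recent papers prove different bounds for general graphs, which do not need condition (5) below. Han, Luo and Xu [HLX26] take one preconditioned step from $\theta^\star$, and then localize the MLE using a surrogate likelihood and pathwise control of the Hessian. Yang and Ma [YM26] study level sets of the error vector. The main results of both papers involve the spectral gap and the global range of the scores, neither of which appears in Theorem 1.

The principles behind our argument are classical. The link between constrained minima, variational inequalities and fixed points is textbook material [FP03]. Solving a restricted problem, and then certifying that its solution solves the full problem, is the pattern of the primal-dual witness method [Wai09]. We claim only their use in this proof, which to our knowledge is new.

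### 1.3 Notation

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and put $b_{k\ell}=e_k-e_\ell$, so that $b_{k\ell}^\top x=x_k-x_\ell$. Let $H=\{x\in\mathbb R^n:\sum_i x_i=0\}$. We write $M^\dagger$ for the pseudo-inverse of $M$, and $\sum_E$ for a sum over $(i,j)\in E$.

## 2 Preliminaries

### 2.1 Maximum likelihood estimation

The MLE minimizes over $\theta\in H$ the negative log-likelihood

$$
\mathcal L(\theta)=\sum_E L_{ij}\Big(\log\big(1+e^{\theta_i-\theta_j}\big)-y_{ij}(\theta_i-\theta_j)\Big).
$$

Differentiation gives

$$
\nabla\mathcal L(\theta)=\sum_E L_{ij}\big(\sigma(b_{ij}^\top\theta)-y_{ij}\big)b_{ij}\in H,
\qquad
\nabla^2\mathcal L(\theta)=\sum_E L_{ij}\,\sigma'(b_{ij}^\top\theta)\,b_{ij}b_{ij}^\top. \tag{2}
$$

Since $\sigma'>0$ and $G$ is connected, the Hessian is positive definite on $H$. Hence $\mathcal L$ is strictly convex on $H$, and a point of $H$ with zero gradient is its unique minimizer there.

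### 2.2 Graph Laplacian and effective resistances

Put $z_{ij}=\sigma'(b_{ij}^\top\theta^\star)$. The weighted Laplacian and its effective resistances are

$$
L_z=\nabla^2\mathcal L(\theta^\star)=\sum_E L_{ij}z_{ij}\,b_{ij}b_{ij}^\top,
\qquad
\Omega_{k\ell}=b_{k\ell}^\top L_z^\dagger b_{k\ell}.
$$

The symmetric matrices $L_z$ and $L_z^\dagger$ map $H$ to itself. On $H$ they are positive definite and inverse to each other. In particular, $\Omega_{k\ell}>0$ for $k\ne\ell$.

### 2.3 Standard inequalities

We have $\sigma'(t)=1/(2+e^t+e^{-t})$ and $\sigma''=(1-2\sigma)\sigma'$. With (1), these give

$$
z_{ij}\ge\frac1{4\kappa_E}\quad\text{for all }(i,j)\in E,
\qquad
|\sigma''(t)|\le\frac14\quad\text{for all }t\in\mathbb R. \tag{3}
$$

**Fact 1** (Hoeffding's inequality [Hoe63, Theorem 2]). *Let $Y_1,\dots,Y_N$ be independent random variables in $[0,1]$. Let $S>0$, and let $a_1,\dots,a_N$ be real numbers with $\sum_m a_m^2\le S$. Then for every $t>0$,*

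$$
\mathbb P\Big(\Big|\sum_m a_m(Y_m-\mathbb EY_m)\Big|\ge t\Big)\le2\exp(-2t^2/S).
$$

## 3 MLE in general graphs

### 3.1 The error bound

The following is [Che23, Theorem 1], with its constant made explicit.

**Theorem 1.** *In the model of Section 1, let $C_0=4$ and fix $0<\delta<1/2$. Suppose that the numbers $\{B_{k\ell},Q_{k\ell}\}_{1\le k<\ell\le n}$ satisfy*

$$
B_{k\ell}\ge C_0\sqrt{\Omega_{k\ell}\,\kappa_E\log(n/\delta)},
\qquad
Q_{k\ell}\ge\sum_E L_{ij}B_{ij}^2\,\big|b_{k\ell}^\top L_z^\dagger b_{ij}\big| \tag{4}
$$

*for all $k<\ell$, and that*

$$
Q_{k\ell}\le4B_{k\ell}\quad\text{for all }(k,\ell)\in E. \tag{5}
$$

*Then, with probability at least $1-\delta$, the loss $\mathcal L$ has a unique minimizer $\theta^{\mathsf{MLE}}$ on $H$, and for all $k<\ell$,*

$$
\Big|(\theta_k^{\mathsf{MLE}}-\theta_\ell^{\mathsf{MLE}})-(\theta_k^\star-\theta_\ell^\star)\Big|\le
\begin{cases}
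B_{k\ell}, & (k,\ell)\in E,\\[2pt]
\frac12B_{k\ell}+\frac18Q_{k\ell}, & (k,\ell)\notin E.
\end{cases} \tag{6}
$$

*Proof outline.* Impose the desired bounds on the edges as constraints, and minimize $\mathcal L$ subject to them. With high probability, a preconditioned gradient step from this minimizer still satisfies the constraints. A nonzero gradient would then give a feasible descent direction at a minimizer, which is impossible.

### 3.2 Proof of Theorem 1

**Step 1: the linearized error.** Let $\xi=-L_z^\dagger\nabla\mathcal L(\theta^\star)$. Fix $k<\ell$ and put $v=L_z^\dagger b_{k\ell}$, a deterministic vector. By (2),

$$
b_{k\ell}^\top\xi=\sum_E\sum_{s=1}^{L_{ij}}(v_i-v_j)\big(y_{ij}^{(s)}-\mathbb Ey_{ij}^{(s)}\big).
$$

By (3), the squared coefficients sum to

$$
\sum_E L_{ij}(v_i-v_j)^2\le4\kappa_E\,v^\top L_zv=4\kappa_E\Omega_{k\ell}.
$$

Fact 1 and (4) therefore give

$$
\mathbb P\big(|b_{k\ell}^\top\xi|\ge\tfrac12B_{k\ell}\big)
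\le2\exp\Big(-\frac{B_{k\ell}^2}{8\kappa_E\Omega_{k\ell}}\Big)\le\frac{2\delta^2}{n^2}.
$$

By a union bound, with probability at least $1-\delta^2\ge1-\delta$,

$$
|b_{k\ell}^\top\xi|\le\tfrac12B_{k\ell}\quad\text{for all }k<\ell. \tag{7}
$$

We work on this event from now on.

**Step 2: one step from the constrained minimizer.** Define

$$
K=\big\{\theta\in H:\ |b_{ij}^\top(\theta-\theta^\star)|\le B_{ij}\text{ for all }(i,j)\in E\big\}.
$$

This set is closed and convex, and it contains $\theta^\star$. It is also bounded: summing the constraints along paths of $G$ bounds all coordinate differences, and the coordinates sum to zero. So $\mathcal L$ attains its minimum over $K$ at some point $\hat\theta$. Put

$$
g=\nabla\mathcal L(\hat\theta)\in H,\qquad \theta^+=\hat\theta-L_z^\dagger g\in H.
$$

Since $\hat\theta\in K$ and $|\sigma''|\le1/4$, Taylor's theorem gives, on each edge,

$$
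\sigma(b_{ij}^\top\hat\theta)=\sigma(b_{ij}^\top\theta^\star)+z_{ij}\,b_{ij}^\top(\hat\theta-\theta^\star)+r_{ij},
\qquad |r_{ij}|\le\tfrac18B_{ij}^2.
$$

Substituting into (2), we get $g=\nabla\mathcal L(\theta^\star)+L_z(\hat\theta-\theta^\star)+\sum_E L_{ij}r_{ij}b_{ij}$. Apply $L_z^\dagger$ and use $\hat\theta-\theta^\star\in H$ to obtain

$$
\theta^+-\theta^\star=\xi-\sum_E L_{ij}r_{ij}\,L_z^\dagger b_{ij}. \tag{8}
$$

By (7) and (4), it follows that

$$
|b_{k\ell}^\top(\theta^+-\theta^\star)|\le\tfrac12B_{k\ell}+\tfrac18Q_{k\ell}\quad\text{for all }k<\ell. \tag{9}
$$

When $(k,\ell)\in E$, the right side is at most $B_{k\ell}$ by (5). Hence $\theta^+\in K$.

**Step 3: the gradient vanishes.** The segment from $\hat\theta$ to $\theta^+$ lies in $K$, and $\hat\theta$ minimizes $\mathcal L$ on $K$. Therefore

$$
0\le\frac{d}{dt}\mathcal L\big(\hat\theta+t(\theta^+-\hat\theta)\big)\Big|_{t=0}=-g^\top L_z^\dagger g. \tag{10}
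$$

Since $L_z^\dagger$ is positive definite on $H$, this forces $g=0$. By strict convexity, $\hat\theta$ is the unique minimizer of $\mathcal L$ on all of $H$. Moreover $\theta^{\mathsf{MLE}}=\hat\theta=\theta^+$, so (9) and (5) give (6). $\qquad\blacksquare$

**Remark 1.** Since $\theta^+=\theta^{\mathsf{MLE}}$, identity (8) is a first-order expansion of the MLE. On the event (7),

$$
\big|b_{k\ell}^\top(\theta^{\mathsf{MLE}}-\theta^\star-\xi)\big|\le\tfrac18Q_{k\ell}\quad\text{for all }k<\ell.
$$

The leading term $b_{k\ell}^\top\xi$ has mean zero and variance $\sum_E L_{ij}z_{ij}(v_i-v_j)^2=\Omega_{k\ell}$, with $v$ as in Step 1.

**Remark 2.** The calculation in Step 2 is valid at every point of $K$, so $T(\theta)=\theta-L_z^\dagger\nabla\mathcal L(\theta)$ maps $K$ into itself. Each of the earlier techniques needs something more to get a fixed point from this:

- Iterating a damped version of $T$, as in [Che23], needs a convergence proof.
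- The contraction method, as in [Kuc18], needs a Lipschitz estimate for $T$ and then Banach's theorem.
- The method of [RWRY11, LX26] needs Brouwer's theorem.

Step 3 uses instead that $T$ is a preconditioned gradient step. The minimizer of $\mathcal L$ on $K$ is then already a fixed point.

## 4 Discussion

Theorem 1 follows from a concentration bound, a Taylor expansion and first-order optimality. The deduction of $g=0$ in Step 3 is not specific to the BTL model. Suppose that $f$ is continuously differentiable on a Euclidean space, $M$ is positive definite, and $x\mapsto x-M\nabla f(x)$ maps a nonempty compact convex set $K$ into itself. Then the argument of (10) shows that $\nabla f$ vanishes at every minimizer of $f$ on $K$. So the same line can replace Brouwer's theorem in other analyses whose map has this form.

Our argument does not weaken condition (5). In particular, it does not address the question raised in [Che23] about the MLE on grids in the sparsest sampling regime.

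## References

[CFMW19] Yuxin Chen, J. Fan, C. Ma and K. Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Annals of Statistics* 47(4):2204–2235, 2019.

[Che23] Yanxi Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821, 2023.

[For57] L. R. Ford, Jr. Solution of a ranking problem from binary comparisons. *American Mathematical Monthly* 64(8, Part 2):28–33, 1957.

[FP03] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[HLX26] R. Han, Y. Luo and Y. Xu. Bradley–Terry model under general comparison graphs. arXiv:2610.06237, 2026.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30, 1963.

[HOS19] J. Hendrickx, A. Olshevsky and V. Saligrama. Graph resistance and learning from pairwise comparisons. *ICML*, 2019.

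[HOS20] J. Hendrickx, A. Olshevsky and V. Saligrama. Minimax rate for learning from pairwise comparisons in the BTL model. *ICML*, 2020.

[Kuc18] A. K. Kuchibhotla. Deterministic inequalities for smooth M-estimators. arXiv:1809.05172, 2018.

[LX26] Y. Li and H. Xu. Error bounds for statistical estimators in BTL model with parametric multivariate utility functions. arXiv:2609.26326, 2026.

[RWRY11] P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics* 5:935–980, 2011.

[Wai09] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55(5):2183–2202, 2009.

[YCOM24] Y. Yang, A. Chen, L. Orecchia and C. Ma. Top-$K$ ranking with a monotone adversary. arXiv:2402.07445, 2024.

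[YM26] Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.
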